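# The Price of Best Effort Voting: A Sharp Tradeoff between Byzantine Tolerance and Anonymity in Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning over the air (FLOA) is valued for its privacy, because the parameter server (PS) receives only a superposition of local gradients. Fan, Wang, Huo and Tian showed that, among $U$ workers on Rayleigh fading channels, channel inversion (CI) withstands on the order of $\sqrt U$ power-limited Byzantine attackers, while best effort voting (BEV) withstands nearly $U/2$. We prove that any such gain costs privacy, and we determine the cost. If a transmission scheme tolerates $N$ attackers, then a passive PS can identify a single dissenting worker with probability at least $(N/(U-N))^2-o(1)$. This holds even for nonlinear encoders that use many slots and share secret keys. Consequently, hiding each worker among $k$ limits the tolerance to $U/(1+\sqrt k)$, up to an additive term of order $\sqrt U$ and a logarithmic factor in that term. A grouped inversion scheme attains this threshold. The leak appears within $O(U^2\log U)$ iterations, and this order is optimal. For schemes with local randomization and additive masks, the PS can also reconstruct a share of all individual gradients, which we determine within a factor $\pi/4$.

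## I. Introduction

In FLOA, all workers transmit on the same time-frequency resources, and the channel adds their gradients [2]. This saves bandwidth. It also keeps individual gradients from the PS, which protects the workers but rules out the usual screening of malicious updates.

Fan et al. [1] observed that power control can take the place of screening, since attackers have limited power too. Under CI, every normal worker is scaled down to the weakest channel, and the tolerated number of attackers is of order $\sqrt U$. Under their BEV policy, every worker transmits at full power, and the threshold rises to $U/2$. Other defenses compute a geometric median over the air [3] or screen the sums of groups [4], [5]. With groups of size $k$, majority-based screening guarantees a tolerance of about $U/(2k)$.

Privacy in FLOA has been strengthened by anonymous sampling [6], correlated masks [7], and channel gains unknown to the PS [8]. For digital secure aggregation, Lam et al. [9] and So et al. [10] showed that sums over changing subsets reveal individual updates over many rounds. So et al. prevent this with fixed batches of users, and prove that batching is necessary among user-selection rules that meet their privacy criterion. Theirs is the closest earlier work, but it has neither attackers nor fading. Conflicts between robustness and differential privacy are known for digital messages [11], [12].

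The leak of [9], [10] also affects BEV, because the PS sees the gradients with known weights that change in every iteration. One may hope that coding, scheduling or secret masks could combine the tolerance of BEV with the privacy of CI. To our knowledge, no earlier result excludes this. We show that it is impossible. Our contributions are as follows.

- We give a grouped inversion (GI) scheme that hides each worker among $k$ for any number of iterations. It converges under every power-limited attack by $N<U/(1+\sqrt k)$ workers.
- We prove a converse with the same leading constant for all schemes without feedback inside an iteration. The PS needs only the channel state and the received energy. We also find the optimal order of the number of iterations it needs.
- We prove a reconstruction bound for all workers at once, which GI matches within a factor $\pi/4$.

Section II gives the model, and Section III states the results. Section IV evaluates the bounds, and Section V concludes. The longer proofs are in the appendices.

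## II. System Model

### A. Federated Learning Model

A PS and $U$ workers minimize a loss $F(\mathbf w)$ over $\mathbf w\in\mathbb R^D$. In each iteration, worker $i$ holds a local gradient $\mathbf g_i$. An unknown set $\mathcal B$ of at most $N$ workers is Byzantine. We write
$$M=U-N,\qquad \rho=N/M .$$

### B. Analog Aggregation Transmission Model

An iteration occupies $Q\ge1$ slots. After phase compensation, the gains $h_{i,q}$ are i.i.d. Rayleigh, with $\Pr(h_{i,q}>s)=e^{-s^2}$ and mean $\mu=\sqrt\pi/2$. The *public state* $\mathsf H$ consists of all gains of the iteration and any public coins. Everyone knows it before transmission.

The workers may also use *secret randomness* $R$, which is independent of $\mathsf H$ and hidden from the PS. It can contain private noise and arbitrarily correlated keys.

A *scheme* is a family of measurable encoders $\mathbf x_{i,q}(\mathbf g_i,\mathsf H,R)\in\mathbb R^D$, known to all parties. The PS receives
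$$\mathbf y_q=\sum_{i\notin\mathcal B}h_{i,q}\mathbf x_{i,q}+\sum_{n\in\mathcal B}h_{n,q}\hat{\mathbf x}_{n,q}+\mathbf z_q,\qquad \mathbf z_q\sim\mathcal N(0,\zeta^2\mathbf I/D).\tag{1}$$
The same scheme is used in every iteration, with fresh and independent $\mathsf H$, $R$ and noise.

The attackers collude, and they may know the gradients, $\mathsf H$ and $R$. As in [1], all workers obey a mean-square power constraint. Given the past,
$$\mathbb E[\|\mathbf x_{i,q}\|^2\mid\mathsf H]\le1,\qquad \mathbb E[\|\hat{\mathbf x}_{n,q}\|^2\mid\mathsf H]\le1,\tag{2}$$
where the first bound holds for every input. An attack that satisfies (2) is *admissible*.

Our lower bounds use only two gradient values $\pm\mathbf u$, where $\mathbf u$ is a fixed unit vector.

*1) The CI and BEV schemes:* Suppose the coordinates of $\mathbf u$ sum to zero. Then the means and variances reported for standardization in [1] are the same for $\mathbf u$ and $-\mathbf u$. On these inputs BEV sends $\pm\mathbf u$, and CI scaled to the weakest channel sends $\pm(\min_jh_j/h_i)\mathbf u$. Both are schemes with $Q=1$.

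*2) The proposed GI scheme:* Let $k$ divide $U$, and fix a partition of the workers into groups of size $k$, as in the batching of [10]. Let $b_i$ be the smallest gain in the group of worker $i$. All groups share one slot, and
$$\mathbf x_i=\frac{b_i}{h_i}\frac{\mathbf g_i}{\|\mathbf g_i\|},\qquad \mathbf w_t=\mathbf w_{t-1}-\alpha\mathbf y ,\tag{3}$$
with $\mathbf x_i=0$ if $\mathbf g_i=0$. The cases $k=1$ and $k=U$ are the BEV and CI power policies.

### C. Measures of Robustness and Privacy

**Tolerance.** Let $0<\beta\le1$. A scheme is *$(N,\beta)$-tolerant* if some decoder $\psi(\mathbf y_1,\dots,\mathbf y_Q,\mathsf H,R)\in[-1,1]$ satisfies
$$\mathbb E[\sigma\psi]\ge\beta$$
whenever all normal workers hold $\sigma\mathbf u$. This must hold for both signs $\sigma$, all $|\mathcal B|\le N$ and all admissible attacks.

This is a weak requirement. The decoder knows the keys, and it only has to favor the correct sign of a unanimous gradient. Even so, it fails for $N\ge U/2$, since either half of the workers can imitate normal workers with the opposite sign. We therefore assume $N<U/2$.

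Privacy is measured in two experiments without attackers. In both, the PS observes $\mathsf H$ and the received signals for $T$ iterations.

**Tracing.** A worker $J$ is drawn uniformly. In iteration $t$, it holds $-\sigma_t\mathbf u$ and all others hold $\sigma_t\mathbf u$, where the $\sigma_t$ are independent uniform signs. Let $\tau_T$ be the best probability with which the PS can name $J$. A scheme that reveals only the sum has $\tau_T=1/U$.

**Reconstruction.** Worker $i$ holds $s_i\mathbf u$ throughout, where $\mathbf s$ is uniform on $\{\pm1\}^U$. Let $\mathrm{mse}_T$ be the least value of $U^{-1}\mathbb E\|\hat{\mathbf s}-\mathbf s\|^2$ over estimators $\hat{\mathbf s}$. Static updates are also the benchmark in [10].

## III. The Tradeoff Analysis

### A. Assumptions

The first two assumptions are needed only for the convergence of GI. Throughout, $C$ denotes an absolute constant.

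**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $F(\mathbf w_0)-\inf F\le F_0$.

**Assumption 2.** Given the past, each normal worker's gradient is independent of the current channel and satisfies $\mathbb E\|\mathbf g_i-\nabla F(\mathbf w_{t-1})\|^2\le\delta^2/K_b$, where $K_b$ is the batch size.

**Assumption 3.** The noise satisfies $\zeta\le U$, and $\mathbb E[\|\mathbf x_{i,q}\|^4\mid\mathsf H]\le\kappa^4$ for some $\kappa\ge1$.

The analysis in [1] rests on a positive drift $\omega$ and a second-moment bound $\Omega$. If such bounds hold against all attacks, they imply tolerance.

**Lemma 1.** *Suppose a statistic $Y$ of the decoder's observations satisfies $\mathbb E[\sigma Y]\ge\omega>0$ and $\mathbb E Y^2\le\Omega$ in every case of the definition of tolerance. Then the scheme is $(N,\omega^2/\Omega)$-tolerant.*

*Proof.* Let $\psi$ be $2\omega Y/\Omega$ clipped to $[-1,1]$. Clipping is odd, and it maps $x$ to at least $x-x^2/4$. Hence $\mathbb E[\sigma\psi]\ge2\omega^2/\Omega-\omega^2/\Omega$. ∎

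### B. The Erasing Attack

Let $\mathbf x^\pm_{i,q}$ be the signals for the inputs $\pm\mathbf u$, and put
$$\mathbf d_{i,q}=\tfrac12h_{i,q}(\mathbf x^+_{i,q}-\mathbf x^-_{i,q}),\qquad \mathbf c_{i,q}=\tfrac12h_{i,q}(\mathbf x^+_{i,q}+\mathbf x^-_{i,q}).$$
For fixed $\mathsf H$, we use the inner product $\langle\mathbf a,\mathbf a'\rangle_R=\mathbb E[\mathbf a^\top\mathbf a'\mid\mathsf H]$ and its norm. By (2), both $\|\mathbf d_{i,q}\|_R$ and $\|\mathbf c_{i,q}\|_R$ are at most $h_{i,q}$. The *coherent gain* of slot $q$ is $G_q=\|\sum_i\mathbf d_{i,q}\|_R$.

The lower bounds have an accuracy parameter $\varepsilon$, which may be any number with
$$\sqrt{\ln(20Q/\beta)/U}\le\varepsilon\le\rho/20.\tag{4}$$
Write $\mathbf h_q=(h_{i,q})_{i\le U}$. We call slot $q$ *strong* if $\|\mathbf h_q\|\le2\sqrt U$ and $G_q\ge\mu(\rho-11\varepsilon)U$.

**Theorem 1.** *Under (4), an iteration of an $(N,\beta)$-tolerant scheme contains a strong slot with probability at least $4\beta/5$.*

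*Proof.* See Appendix A. ∎

*Remark 1.* When no slot is strong, the attackers cancel the part of the signal that depends on the gradient. For power control policies, with or without additive masks, $\mathbf d_{i,q}$ does not depend on $R$. The attack then needs no keys, and it satisfies the peak constraint $\|\hat{\mathbf x}_{n,q}\|\le1$.

### C. The Performance of GI Transmission

**Theorem 2.** *For every $T$, GI has $\tau_T\le1/k$ and $\mathrm{mse}_T\ge1-1/k$. If $N<U/(1+\sqrt k)$, then GI is $(N,\omega^2/\Omega)$-tolerant, where*
$$\omega=\mu\Big(\frac M{\sqrt k}-N\Big)>0,\qquad\Omega=\Big(\frac M{\sqrt k}+N+\zeta\Big)^2 .$$
*In this case, under Assumptions 1 and 2 and any admissible attack, the learning rate $\alpha=\sqrt{2F_0/(L\Omega T)}$ gives*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\mathbf w_{t-1})\|\le\frac1\omega\left(\sqrt{\frac{2LF_0\Omega}T}+\frac{2U\delta}{\sqrt{kK_b}}\right).\tag{5}$$

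*Proof.* See Appendix B. ∎

*Remark 2.* With $K_b=T$, the bound (5) is $O(1/\sqrt T)$. The privacy of GI is not limited to our two experiments. For arbitrary gradients, permuting the workers within a group leaves the view of the PS unchanged.

### D. The Tracing Bound for Arbitrary Schemes

The next theorem is our main result.

**Theorem 3.** *Under (4) and Assumption 3, every $(N,\beta)$-tolerant scheme satisfies*
$$\tau_T\ge(\rho-20\varepsilon)^2\qquad\text{for all }\ T\ge C\kappa^4\beta^{-1}\varepsilon^{-6}\,U^2\ln U.\tag{6}$$
*Consequently, if an $(N,\beta)$-tolerant scheme satisfies Assumption 3 and has $\tau_T\le1/k$ for all $T$, then*
$$N\le\frac U{1+\sqrt k}+20\sqrt{U\ln(20Q/\beta)}.\tag{7}$$

*Proof.* See Appendix C. ∎

*Remark 3.* Theorems 2 and 3 determine the largest tolerance to be $(1+o(1))U/(1+\sqrt k)$ for $k=o(U/\ln U)$, when $Q$ and $1/\beta$ are allowed to be polynomial in $U$. In this range, coding, scheduling and secret keys give no first-order improvement over GI.

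*Remark 4.* For $k=U$, $Q=1$ and constant $\beta$, (7) gives $N=O(\sqrt U)$. Thus the weakness of CI found in [1] is shared by every scheme that reveals only the sum.

Neither the order $U^2\ln U$ in (6) nor the order $\sqrt{U\ln Q}$ in (7) can be reduced.

**Lemma 2.** *(a) Fix $D$ and $\rho_0<1$, and let $\zeta\le U$. Some one-slot scheme with $\kappa=2$ is $(N,\beta)$-tolerant for all $\rho\le\rho_0$, with $\beta$ depending only on $\rho_0$, and has $\tau_T\to0$ whenever $U\to\infty$ and $T=o(U^2\ln U)$.*

*(b) Let $U\ge2$, $2\le Q\le e^U$ and $\zeta\le1$. Some scheme with $\tau_T=1/U$ for all $T$ is $(N,1/162)$-tolerant for all $N\le\frac14\sqrt{U\ln Q}$.*

*Proof.* See Appendix D. ∎

### E. The Reconstruction Bound

We call a scheme *additively masked* if, given $\mathsf H$, the vectors $\mathbf d_{1,q},\dots,\mathbf d_{U,q}$ are independent for each $q$. This covers any nonlinear encoder with private coins, followed by arbitrarily correlated additive masks such as those of [7].

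**Theorem 4.** *Under (4) and $\zeta\le U$, every additively masked $(N,\beta)$-tolerant scheme satisfies*
$$\mathrm{mse}_T\le\big(1-(\rho-20\varepsilon)^2\big)^{\pi/4}+\frac{2000\,U^2}{\beta\varepsilon^8T}.\tag{8}$$

*Proof.* See Appendix E. ∎

*Remark 5.* In the limit, the PS explains at least a fraction $1-(1-\rho^2)^{\pi/4}\ge\frac\pi4\rho^2$ of the variance of the individual gradients. GI at its threshold reveals at most the fraction $\rho^2=1/k$. As $N/U$ approaches the BEV threshold $1/2$, the reconstruction error tends to zero.

## IV. Numerical Results

The table evaluates the formulas above as $U\to\infty$ and for large $T$. It is not a simulation. The constants in our error terms are not optimized, and they make the converses uninformative for small networks.

| Tolerated fraction $N/U$ | GI group size $k$ | Least tracing probability | Revealed variance, lower bound | Revealed variance, GI |
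|---|---|---|---|---|
| 0.500 | 1 | 1 | 1 | 1 |
| 0.414 | 2 | 0.500 | 0.420 | 0.500 |
| 0.333 | 4 | 0.250 | 0.202 | 0.250 |
| 0.250 | 9 | 0.111 | 0.088 | 0.111 |
| 0.091 | 100 | 0.010 | 0.008 | 0.010 |

For example, tolerating one third of the workers lets the PS name the dissenter one time in four, however large the network is.

## V. Conclusion

On Rayleigh fading channels, CI and BEV are the two ends of the tradeoff $N\approx U/(1+\sqrt k)$ between tolerance and anonymity. GI attains this tradeoff, and masks can delay the leak for only $\Theta(U^2\log U)$ iterations in the worst case over dimensions.

The converses assume that the PS knows the channel, that keys are fresh in each iteration, and that there is no feedback within an iteration. When $\mathbf d_{i,q}$ depends on $R$, they also assume that the attackers know $R$. The factor $\pi/4$ in the reconstruction bound remains open.

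## Appendix A: Proof of Theorem 1

In all appendices, $\ell=\varepsilon^2U$. By (4), we have $\ln20\le\ell\le U$ and $Qe^{-\ell}\le\beta/20$. Besides Hoeffding's inequality, we use the following standard facts [15].

- **(F1)** For independent $X_i\ge0$, $\Pr(\sum X_i\le\mathbb E\sum X_i-x)\le\exp(-x^2/(2\sum\mathbb EX_i^2))$.
- **(F2)** If a function $f$ of independent variables changes by at most $a_i$ when the $i$-th variable changes, then $\Pr(f>\mathbb Ef+x)\le\exp(-2x^2/\sum a_i^2)$.
- **(F3)** If $f$ is a $\sqrt U$-Lipschitz function of independent Rayleigh gains, then $\Pr(f>\mathbb Ef+\varepsilon U)\le e^{-\ell}$. This is Gaussian concentration, since a gain is the norm of a $\mathcal N(0,\mathbf I_2/2)$ vector.
- **(F4)** $\Pr(\|\mathbf h_q\|>2\sqrt U)\le2^Ue^{-2U}\le e^{-\ell}$, by Markov's inequality for $e^{\|\mathbf h_q\|^2/2}$.

**The attack.** Put each worker in $\mathcal B$ independently with probability $p=N/U-\varepsilon\in(0,1/2)$. Define
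$$A_q=\sum_{n\in\mathcal B}h_{n,q},\qquad\mathbf S'_q=\sum_{i\notin\mathcal B}\mathbf d_{i,q}.$$
Let $\mathcal E$ be the event that $|\mathcal B|\le N$ and $\|\mathbf S'_q\|_R<A_q$ for all $q$. It depends only on $(\mathcal B,\mathsf H)$.

If $|\mathcal B|>N$, nobody is corrupted. Otherwise the workers in $\mathcal B$ send $-\sigma\mathbf S'_q/A_q$ on $\mathcal E$ and stay silent off $\mathcal E$. For each $\mathcal B$, this attack is admissible.

On $\mathcal E$, the signal $\mathbf y_q=\sum_{i\notin\mathcal B}\mathbf c_{i,q}+\mathbf z_q$ does not depend on $\sigma$. Averaging the definition of tolerance over $\mathcal B$ and a uniform $\sigma$ therefore gives $\beta\le\Pr(\mathcal E^c)$.

**Feasibility.** Each of the following $3Q+1$ statements fails with probability at most $e^{-\ell}$:
$$|\mathcal B|\le N,\qquad\|\mathbf h_q\|\le2\sqrt U,\qquad A_q\ge(\mu p-\varepsilon)U,$$
$$\Big\|\mathbf S'_q-(1-p)\sum_i\mathbf d_{i,q}\Big\|_R\le\|\mathbf h_q\|\sqrt\ell .$$
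The first three follow from Hoeffding's inequality, (F4) and (F1). For the last, condition on $\mathsf H$. The left side has second moment at most $p(1-p)\|\mathbf h_q\|^2$, so its mean is at most $\|\mathbf h_q\|/2$. Now apply (F2) with $a_i=h_{i,q}$, and use $1/2+\sqrt{\ell/2}\le\sqrt\ell$.

Suppose that all these statements hold and that no slot is strong. The map $x\mapsto x/(1-x)$ is $4$-Lipschitz on $[0,1/2]$, so $\rho\le p/(1-p)+4\varepsilon$. Hence, for all $q$,
$$\|\mathbf S'_q\|_R\le(1-p)\mu(\rho-11\varepsilon)U+2\varepsilon U\le(\mu p-3.5\mu\varepsilon+2\varepsilon)U<A_q .$$
Thus $\mathcal E$ occurs. It follows that $\beta\le\Pr(\text{some slot is strong})+4Qe^{-\ell}$, and the last term is at most $\beta/5$. ∎

## Appendix B: Proof of Theorem 2

Without attackers, $\mathbf y$ depends on the gradients only through the group sums of $\mathbf g_i/\|\mathbf g_i\|$. Given its group and the view of the PS, $J$ is therefore uniform in that group, so $\tau_T\le1/k$. Given all group sums, the conditional mean of $s_i$ is its group average, which has variance $1/k$. Hence $\mathrm{mse}_T\ge1-1/k$.

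The variable $\sqrt k\,b_i$ is again Rayleigh, so $\mathbb Eb_i=\mu/\sqrt k$ and $\mathbb Eb_i^2=1/k$. By (2), the received amplitude of an attacker has mean at most $\mu$ and second moment at most $1$. Minkowski's inequality gives $\mathbb E\|\mathbf y\|^2\le\Omega$. For unanimous inputs we have $\mathbb E[\sigma\mathbf u^\top\mathbf y]\ge\omega$, so Lemma 1 gives the tolerance.

Let $\mathbf a=\nabla F(\mathbf w_{t-1})$. Since $\mathbf a^\top\mathbf g_i/\|\mathbf g_i\|\ge\|\mathbf a\|-2\|\mathbf g_i-\mathbf a\|$, we have, given the past,
$$\mathbb E[\mathbf a^\top\mathbf y]\ge\omega\|\mathbf a\|-\frac{2U\delta}{\sqrt{kK_b}} .$$
By Assumption 1,
$$\mathbb E[F(\mathbf w_t)-F(\mathbf w_{t-1})]\le-\alpha\omega\,\mathbb E\|\mathbf a\|+\frac{2\alpha U\delta}{\sqrt{kK_b}}+\frac{\alpha^2L\Omega}2 .$$
Summing over $t$ and substituting $\alpha$ proves (5). ∎

## Appendix C: Proof of Theorem 3

We show that each worker leaves a signature in the received energy. Workers with similar signatures are all limited by the weakest channel among them. A large coherent gain therefore requires many distinct signatures.

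**Step 1: Signatures.** If an iteration has no strong slot, set $W=0$ and $v_i=0$ for all $i$. Otherwise take its first strong slot and drop the index $q$. In that slot, $\sum_ih_i\le2U$ and $G\ge9\mu\varepsilon U\ge7\varepsilon U$. Since $\varepsilon^2U\ge\ln20$,
$$G-4U/G\ge\mu(\rho-12\varepsilon)U.\tag{9}$$
With $\mathbf S=\sum_i\mathbf d_i$ and $\mathbf c=\sum_i\mathbf c_i$, define
$$v_i=\frac{\langle\mathbf d_i,\mathbf S-\mathbf d_i\rangle_R}G,\qquad W=\frac{\|\mathbf c\|_R^2+G^2+\zeta^2-\|\mathbf y\|^2}{4G}.$$
Each $v_i$ is a function of $\mathsf H$, and $W$ is a function of $\mathsf H$ and $\|\mathbf y\|$. The Cauchy–Schwarz inequality, the bound $\sum_i\|\mathbf d_i\|_R^2\le4U$ and (9) give
$$v_i\le h_i,\qquad\sum_iv_i\ge\mu(\rho-12\varepsilon)U.\tag{10}$$

When $J=j$, we have $\mathbf y=\mathbf c+\sigma(\mathbf S-2\mathbf d_j)+\mathbf z$. The cross terms of $\|\mathbf y\|^2$ have mean zero, because $\sigma$ and $\mathbf z$ are independent and centered. Also $\|\mathbf S-2\mathbf d_j\|_R^2=G^2-4Gv_j$. Therefore
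$$\mathbb E[W\mid\mathsf H,J=j]=v_j.\tag{11}$$
By Assumption 3, the conditional $L^4$ norm of $\|\mathbf y\|$ is at most $2\kappa U+3^{1/4}\zeta\le4\kappa U$. Moreover $\|\mathbf c\|_R^2+G^2+\zeta^2\le9U^2$. Hence
$$\mathbb E[W^2\mid\mathsf H,J=j]^{1/2}\le\frac{25\kappa^2U^2}{28\varepsilon U}\le\Lambda:=\frac{\kappa^2U}\varepsilon.\tag{12}$$
By (11), $|v_j|\le\Lambda$ for every $j$ as well.

**Step 2: Many signatures are distinct.** Let $\Delta(i,j)^2=\mathbb E(v_i-v_j)^2$ and $\eta^2=\beta\varepsilon^4/80$. Let $\mathcal P$ be a maximal set of workers with pairwise distances $\Delta>\eta$, and let $K=|\mathcal P|$.

Assign each worker $i$ to some $j(i)\in\mathcal P$ with $\Delta(i,j(i))\le\eta$. Split each of the resulting classes into as few blocks as possible of size at most $\lfloor\varepsilon^{-2}\rfloor$. This gives a deterministic partition into $K'\le K+2\varepsilon^2U$ blocks $\mathcal G$.

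Put $r_i=v_i-v_{j(i)}$. Then $\mathbb E\|\mathbf r\|^2\le U\eta^2$. By Markov's inequality, $\|\mathbf r\|\le\varepsilon^2\sqrt U/2$ except with probability $\beta/20$.

In any fixed slot $q$, the variables $\chi_{\mathcal G}=\sqrt{|\mathcal G|}\min_{i\in\mathcal G}h_{i,q}$ are independent and Rayleigh. By (F3) and $\sum_{\mathcal G}\sqrt{|\mathcal G|}\le\sqrt{K'U}$,
$$\sum_{\mathcal G}|\mathcal G|\min_{i\in\mathcal G}h_{i,q}=\sum_{\mathcal G}\sqrt{|\mathcal G|}\,\chi_{\mathcal G}\le\mu\sqrt{K'U}+\varepsilon U\tag{13}$$
holds for all $q$, except with probability $Qe^{-\ell}\le\beta/20$.

By Theorem 1, some state $\mathsf H$ has a strong slot and satisfies both bounds. Fix such a state, and let $i_{\mathcal G}$ be the weakest member of $\mathcal G$ in the first strong slot. For $i\in\mathcal G$, (10) gives
$$v_i=v_{i_{\mathcal G}}+r_i-r_{i_{\mathcal G}}\le h_{i_{\mathcal G}}+|r_i|+|r_{i_{\mathcal G}}| .$$
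Since $\sum_{\mathcal G}|\mathcal G|^2\le U/\varepsilon^2$, the error terms sum over $i$ to at most $\|\mathbf r\|(\sqrt U+\sqrt U/\varepsilon)\le\varepsilon U$. Together with (10) and (13), this yields
$$\mu(\rho-12\varepsilon)U\le\mu\sqrt{K'U}+2\varepsilon U .$$
Hence
$$\sqrt{K/U}\ge\rho-(12+2/\mu+\sqrt2)\varepsilon\ge\rho-16\varepsilon.\tag{14}$$

**Step 3: Identification.** We use a median-of-means tournament. For distinct $i,j\in\mathcal P$, let
$$X^{ij}=(v_j-v_i)(2W-v_i-v_j).$$
When $J=j$, its values in different iterations are i.i.d. By (11) and (12), they have mean $\Delta(i,j)^2$ and second moment at most $16\Lambda^2\Delta(i,j)^2$. By Chebyshev's inequality, an average over $\lceil64\Lambda^2/\eta^2\rceil$ iterations is positive with probability at least $3/4$.

Take $\lceil16\ln U\rceil$ disjoint batches of this size, which the value of $T$ in (6) allows. Say that $j$ *beats* $i$ if more than half of the batch averages of $X^{ij}$ are positive. Since $X^{ji}=-X^{ij}$, at most one member of $\mathcal P$ beats all the others. The PS names that member if it exists.

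If $J=j\in\mathcal P$, Hoeffding's inequality shows that $j$ fails to beat a given $i$ with probability at most $U^{-2}$. Using (14) and $1/U\le\varepsilon^2$,
$$\tau_T\ge\frac KU\Big(1-\frac1U\Big)\ge(\rho-16\varepsilon)^2-\varepsilon^2\ge(\rho-20\varepsilon)^2 .$$
This proves (6).

For (7), let $\varepsilon=\sqrt{\ln(20Q/\beta)/U}$. Either $\rho<20\varepsilon$ or (6) applies. In both cases $\rho\le k^{-1/2}+20\varepsilon$. Finally, $N/U=\rho/(1+\rho)$ is increasing and $1$-Lipschitz in $\rho$. ∎

## Appendix D: Proof of Lemma 2

**(a)** Choose $\theta\in(0,1)$ with $\sqrt{1-\theta^2}>\rho_0$. The workers share $R\sim\mathcal N(0,\mathbf I/D)$ and send
$$\mathbf x_i=\sqrt{1-\theta^2}\,\mathbf g_i/\|\mathbf g_i\|+\theta R .$$
This satisfies (2), and Assumption 3 with $\kappa=2$. Lemma 1 applies to $Y=\mathbf u^\top\mathbf y$ with $\omega=\mu(\sqrt{1-\theta^2}-\rho_0)U/2$ and $\Omega=4U^2$, which gives the tolerance.

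Reveal the signs $\sigma_t$ to the PS. Given $\mathsf H$, $\sigma_t$ and $J$, the signal is Gaussian, with variance at least $\theta^2(\sum_ih_i)^2/D$ in every direction. The dissenter shifts its mean by at most $2h_J$. Its Kullback–Leibler divergence from the law with no dissenter is thus at most $2Dh_J^2/(\theta\sum_ih_i)^2$.

Split according to whether $\sum_ih_i\ge\mu U/2$. By (F1),
$$\mathbb E\frac{h_J^2}{(\sum_ih_i)^2}\le\frac4{\mu^2U^2}+e^{-\mu^2U/8}\le\frac C{U^2}.$$
The mutual information between $J$ and the whole view is therefore at most $2CDT/(\theta U)^2$. Fano's inequality gives
$$\tau_T\le\frac{2CDT/(\theta U)^2+\ln2}{\ln U}\to0 .$$

**(b)** Let $b=\sqrt{\ln Q/U}\le1$. The workers use only the first slot with $\min_ih_{i,q}\ge b$, in which they send $(b/h_{i,q})\mathbf g_i/\|\mathbf g_i\|$. Only the sum of the normalized gradients is revealed, so $\tau_T=1/U$.

Such a slot exists with probability $1-(1-1/Q)^Q\ge1/2$. Conditionally on this, each gain in it has second moment $1+b^2\le2$. For $N\le Ub/4$, the statistic $Y=\mathbf u^\top\mathbf y_q$ then satisfies
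$$\mathbb E[\sigma Y]\ge Mb-\sqrt2N\ge Ub/3,\qquad\mathbb EY^2\le(Ub+\sqrt2N+1)^2\le(3Ub)^2 .$$
Use the decoder of Lemma 1 when the slot exists, and $\psi=0$ otherwise. This gives $\beta\ge1/162$. ∎

## Appendix E: Proof of Theorem 4

We first show that a subspace of small dimension cannot follow the fading. The use of memorylessness at an optimal solution comes from Dyer, Frieze and McDiarmid [13]. Identity (15) is in the spirit of the Gamma-type results of Møller and Zuyev [14].

**Lemma 3.** *Let $\mathcal V\subset\mathbb R^U$ be a fixed subspace of dimension $m<U$, and define $\nu\ge0$ by $m/U=1-e^{-\nu^2}$. For i.i.d. Rayleigh gains $h_i$, let*
$$\Phi(\mathbf a)=\sum_ia_i-(1+\varepsilon^{-3})\sum_i(|a_i|-h_i)_+ .$$
*Then $\max_{\mathcal V}\Phi\le(\mu\operatorname{erf}\nu+5\varepsilon)U$, except with probability $4e^{-\ell}$.*

*Proof.* The function $\Phi$ is concave and tends to $-\infty$ at infinity. Let $\mathbf a$ be its maximizer of least norm on $\mathcal V$. Put
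$$I=\{i:h_i\le|a_i|\},\qquad\xi_i=\min(h_i,|a_i|).$$
Then $\Phi(\mathbf a)\le\sum_i\xi_i$.

*A change of measure.* Replace the gains $h_j$, $j\notin I$, by any values exceeding $|a_j|$. This leaves $\Phi$ unchanged near $\mathbf a$. By concavity of $\Phi$ and convexity of the norm, it leaves $\mathbf a$, $I$ and $\boldsymbol\xi$ unchanged.

In particular, two gain vectors that have the same set $I$ and agree on it have the same $\mathbf a$, as one sees by comparing both with their coordinatewise maximum. So, for each set $I_0$, the event $\{I=I_0\}$ has the form
$$\{\mathbf h_{I_0}\in\mathcal A_{I_0},\ \ h_j>\xi_j\text{ for all }j\notin I_0\},$$
where $\boldsymbol\xi$ is a function of $\mathbf h_{I_0}$.

If the $h_i^2$ were exponential with rate $1-\theta\in(0,1]$, this event would have probability
$$\int_{\mathcal A_{I_0}}(1-\theta)^{|I_0|}e^{-(1-\theta)\|\boldsymbol\xi\|^2}\prod_{i\in I_0}d(h_i^2).$$
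These probabilities sum to one over $I_0$. Comparison with the true law, $\theta=0$, gives
$$\mathbb E\big[(1-\theta)^{|I|}e^{\theta\|\boldsymbol\xi\|^2}\big]=1.\tag{15}$$

*The size of $I$.* Any $m+1$ coordinates satisfy a fixed nontrivial linear relation on $\mathcal V$. So, almost surely, at most $m$ indices have $|a_i|=h_i$.

Let $I'=\{i:|a_i|>h_i\}$. The right derivative of $\Phi((1-x)\mathbf a)$ at $x=0$ is nonpositive. Hence
$$(1+\varepsilon^{-3})\sum_{I'}|a_i|\le\sum_ia_i\le\sum_ih_i+\sum_{I'}|a_i| .$$
By (F4), $\sum_{I'}h_i\le2\varepsilon^3U$ except with probability $e^{-\ell}$. In that case at most $2\ell$ members of $I'$ have $h_i>\varepsilon$.

The number $Z$ of gains that are at most $\varepsilon$ satisfies $\mathbb Ee^Z\le e^{(e-1)\ell}$. So $Z\le3\ell$ except with probability $e^{-\ell}$. Altogether, $|I|\le m':=m+5\ell$ except with probability $2e^{-\ell}$.

*The norm of $\boldsymbol\xi$.* Take $\theta=\sqrt\ell/(\sqrt{m'}+\sqrt\ell)$, so that $(1-\theta)^{-m'}\le e^{\sqrt{m'\ell}}$. Markov's inequality and (15) give
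$$\Pr\big(|I|\le m',\ \|\boldsymbol\xi\|>\sqrt{m'}+\sqrt\ell\big)\le e^{-\ell}.$$
Outside these three exceptional events, $\|\boldsymbol\xi\|\le\sqrt m+4\varepsilon\sqrt U$. Scaling $\boldsymbol\xi$ down, we obtain $\boldsymbol\xi'$ with
$$0\le\xi_i'\le h_i,\qquad\|\boldsymbol\xi'\|^2\le m,\qquad\sum_i\xi_i\le\sum_i\xi'_i+4\varepsilon U .$$
This finishes the proof if $m=0$.

*The sum.* For $m>0$, let $\varphi(h)=\min(h,\nu)-\min(h,\nu)^2/(2\nu)$. This function is $1$-Lipschitz, and it is the maximum of $x-x^2/(2\nu)$ over $[0,h]$. Therefore
$$\sum_i\xi_i'\le\frac m{2\nu}+\sum_i\varphi(h_i).$$
We have $\mathbb E\min(h,\nu)=\mu\operatorname{erf}\nu$ and $\mathbb E\min(h,\nu)^2=m/U$. So the right side has mean $\mu U\operatorname{erf}\nu$, and (F3) completes the proof. ∎

**The estimator.** If there is no strong slot, set $W=0$ and $\mathbf v=0$. Otherwise use the first strong slot, and put $\bar{\mathbf d}_i=\mathbb E[\mathbf d_i\mid\mathsf H]$. Independence gives $G^2\le\|\sum_i\bar{\mathbf d}_i\|^2+4U$, so $\|\sum_i\bar{\mathbf d}_i\|\ge G-4U/G$.

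Let $\mathbf n$ be the unit vector along $\sum_i\bar{\mathbf d}_i$, and define
$$v_i=\mathbf n^\top\bar{\mathbf d}_i,\qquad W=\mathbf n^\top(\mathbf y-\mathbb E[\mathbf c\mid\mathsf H]).$$
By (9), in a strong slot,
$$|v_i|\le h_i,\qquad\sum_iv_i\ge\mu(\rho-12\varepsilon)U.\tag{16}$$
Since $\mathbf y=\mathbf c+\sum_is_i\mathbf d_i+\mathbf z$, we have $\mathbb E[W\mid\mathsf H,\mathbf s]=\mathbf v^\top\mathbf s$. Also $\mathbb E[W^2\mid\mathsf H,\mathbf s]\le(2U+\zeta+2U)^2\le25U^2$.

Let $\boldsymbol\Sigma=\mathbb E[\mathbf v\mathbf v^\top]$ and $\lambda=\beta\varepsilon^8/80$. Let $\mathcal V$ be the span of the eigenvectors of $\boldsymbol\Sigma$ with eigenvalue at least $\lambda$. Write $m$ for its dimension and $\mathbf P$ for the orthogonal projection onto it. Let $\boldsymbol\Sigma^+$ invert $\boldsymbol\Sigma$ on $\mathcal V$ and vanish on $\mathcal V^\perp$. The PS outputs
$$\hat{\mathbf s}=\frac1T\sum_{t=1}^TW_t\,\boldsymbol\Sigma^+\mathbf v_t .$$
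Given $\mathbf s$, this estimator has mean $\mathbf P\mathbf s$ and total variance at most $25U^2\operatorname{tr}(\boldsymbol\Sigma^+)/T\le25U^3/(\lambda T)$. Since $\mathbb E\|\mathbf s-\mathbf P\mathbf s\|^2=U-m$,
$$\mathrm{mse}_T\le1-\frac mU+\frac{2000\,U^2}{\beta\varepsilon^8T}.\tag{17}$$

**The dimension.** We may assume $m<U$. We have $\mathbb E\|\mathbf v-\mathbf P\mathbf v\|^2\le\lambda U$. So $\|\mathbf v-\mathbf P\mathbf v\|_1\le\varepsilon^4U/2$ except with probability $\beta/20$. The conclusion of Lemma 3 holds in all $Q$ slots except with probability $\beta/5$. By Theorem 1, some state with a strong slot has both properties.

In that state, (16) gives $\Phi(\mathbf v)=\sum_iv_i$ for the first strong slot. The function $\Phi$ is $2\varepsilon^{-3}$-Lipschitz in $\|\cdot\|_1$, so
$$\mu(\rho-12\varepsilon)U-\varepsilon U\le\Phi(\mathbf P\mathbf v)\le(\mu\operatorname{erf}\nu+5\varepsilon)U .$$
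Hence $\operatorname{erf}\nu\ge\rho-20\varepsilon$.

A centered disc has at least the Gaussian measure of a square of equal area. This gives Pólya's inequality $(\operatorname{erf}\nu)^2\le1-e^{-4\nu^2/\pi}$. Therefore
$$1-\frac mU=e^{-\nu^2}\le\big(1-(\rho-20\varepsilon)^2\big)^{\pi/4}.$$
Substituting into (17) proves (8). ∎
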